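# Two-Moment Bounds on the Number of Wrong GROUP BY Intervals

Claude

*Autonomous unpublished manuscript*

When one sample is used to estimate every group of a GROUP BY query, the confidence intervals fail in a correlated way. Xu, Jermaine, and Dobra model the estimates as jointly normal, compute the mean and the variance $\sigma^2$ of the total score $\zeta$ of the wrong intervals, and fit a Beta distribution to them. This article asks what those two moments determine. The answer depends on one more number, the largest eigenvalue $b$ of the score-weighted correlation matrix.

For nonnegative scores, and intervals reaching at least $\rho_0>0$ standard deviations to each side of the mean, we prove Bernstein's inequality with the exact variance:
$$\Pr[\zeta>E\zeta+\sigma\sqrt{2L}+CbL]\le e^{-L}.$$
The correlations are arbitrary, and $C$ depends only on $\rho_0$. For nonnegative scores and symmetric intervals at a fixed common level above 50%, we prove that $\zeta$ is asymptotically normal if and only if $b/\sigma\to0$. If in addition the scores are equal and the root mean square correlation tends to zero, the same condition is necessary and sufficient for the Beta fit to be asymptotically correct.

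Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems; G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Theory, Reliability

Additional Key Words and Phrases: Approximate query processing, simultaneous inference, Bernstein inequality

## 1. INTRODUCTION

An approximate answer to a GROUP BY query consists of many intervals, and its user needs to know how many may be wrong at once. Xu et al. [2008] formalize this as the *sum-inference* (SI) problem. A normal vector $N$, intervals $[l_i,h_i]$ and scores $s_i$ are given, and the goal is the distribution of
$$\zeta=\sum_{i=1}^n s_i\,\mathbf 1\{N_i\notin[l_i,h_i]\}.$$
Their scalable solution is *moment analysis*: compute $E\zeta$ and $\sigma^2=\operatorname{Var}\zeta$, which involve only pairs of groups, and report the matching Beta distribution. They support it with experiments and with the informal argument that a range, a mean and a variance leave little freedom.

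To see that something more is needed, consider total sales per region. Suppose that a small fraction of each region's products is sold everywhere, and that the rest are local. Every two regional estimates then have the same small correlation. Section 5 shows that, with many regions, a guarantee rated at 99.9% by the Beta fit can fail about 2% of the time, although both moments are exact.

We therefore ask what can be guaranteed from the two moments, and for which covariance matrices the fit is right. Both answers involve $b$, the largest eigenvalue of the matrix $(\sqrt{s_is_j}\,r_{ij})$, where $r_{ij}$ is the correlation of $N_i$ and $N_j$. For independent groups, $b$ is the largest score. We show that it plays the same role under arbitrary correlation.

### 1.1 Our Contributions

We work in the model of the SI problem, with normal estimates and known covariances. Scores are nonnegative unless stated otherwise.

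- For intervals reaching at least $\rho_0>0$ standard deviations to each side of the mean, we show that
$$\log Ee^{\lambda(\zeta-E\zeta)}=\tfrac12\lambda^2\sigma^2\,(1+O(b|\lambda|))$$
whenever $b|\lambda|$ is small (Theorem 3.1). The constants depend only on $\rho_0$. The intervals may be unequal, one-sided, or arbitrarily wide. This gives Bernstein's inequality with the exact variance, a central limit theorem, and sharp moderate deviations.
- For symmetric intervals at a fixed common level above 50%, we show that $b/\sigma\to0$ is also necessary for asymptotic normality (Theorem 4.1). For equal scores and vanishing root mean square correlation, this decides when the Beta fit is correct (Corollary 4.3).
- We show that the term in $b$ cannot be removed from the tail bound. The bound also fails for signed scores and for $\rho_0=0$.

### 1.2 Article Organization

Section 2 fixes notation. Section 3 proves the tail bound, and Section 4 characterizes normality. Section 5 gives the examples. Sections 6 to 8 cover open questions, related work and conclusions. Two estimates for bivariate normal probabilities are proved in the Appendix.

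## 2. BACKGROUND: CORRELATIONS AND HERMITE EXPANSIONS

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $Z$ be standard normal. Write $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letters $C,c$ denote positive constants that may change from line to line.

Let $N_i$ have mean $\mu_i$ and variance $\Sigma_{ii}>0$. We represent the standardized estimates as
$$X_i=(N_i-\mu_i)/\sqrt{\Sigma_{ii}}=\langle v_i,G\rangle,$$
where $G$ is a standard normal vector and the $v_i$ are unit vectors. Then $r_{ij}=\langle v_i,v_j\rangle$, and
$$T=\sum_i s_iv_iv_i^{\mathsf T}$$
has operator norm $b$ and squared Frobenius norm $\|T\|_F^2=\sum_{ij}s_is_jr_{ij}^2$. For all real $y_i$,
$$\Big|\sum_i s_iy_iv_i\Big|^2\le b\sum_i s_iy_i^2,\qquad \sum_j s_jr_{ij}^2=\langle v_i,Tv_i\rangle\le b.\tag{1}$$
Combining these with the Cauchy–Schwarz inequality gives, for all real $y_{ij}$,
$$\Big|\sum_i s_iv_i\sum_j s_jr_{ij}^2y_{ij}\Big|^2\le b^2\sum_{ij}s_is_jr_{ij}^2y_{ij}^2.\tag{2}$$

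Let $\hat f(k)$ be the coefficients of $f$ in the orthonormal Hermite basis. Mehler's formula states that
$$\operatorname{Cov}(f(X_i),g(X_j))=\sum_{k\ge1}\hat f(k)\hat g(k)r_{ij}^k.$$
Each degree $k$ makes a nonnegative contribution to the variance of a sum $\sum_i s_if_i(X_i)$. For $f=\mathbf 1_{(\rho,\infty)}$ we have $\hat f(1)=\varphi(\rho)$ and $\hat f(2)=\rho\varphi(\rho)/\sqrt2$.

For standard normals $Z,Z'$ with correlation $r$, define
$$P_r(a,a')=\Pr[Z>a,\ Z'>a'],\qquad e_r(a,a')=P_r(a,a')-P_0(a,a')-r\varphi(a)\varphi(a').$$
Thus $e_r$ is the covariance of the two events with its degree-one part removed.

## 3. A TAIL BOUND WITH THE EXACT VARIANCE

In this section, constants depend only on $\rho_0$.

**THEOREM 3.1.** *For every $\rho_0>0$ there is a constant $C$ with the following property. Suppose that all scores are nonnegative, and that each $[l_i,h_i]$ contains the two points $\mu_i\pm\rho_0\sqrt{\Sigma_{ii}}$. Infinite endpoints are allowed. Then, whenever $Cb|\lambda|\le1$,*
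$$\Big|\log Ee^{\lambda(\zeta-E\zeta)}-\tfrac12\lambda^2\sigma^2\Big|\le Cb|\lambda|^3\sigma^2.$$

The proof reveals $G$ gradually and follows the conditional variance of $\zeta$. The difficulty is to control the fluctuations of that variance by a quantity of order $\sigma^2$, with no loss when the intervals are wide. We do this with a potential that has one term for each pair of groups.

### 3.1 The Conditional Moments

Each finite endpoint defines a half-space with normal $v_i$ or $-v_i$, and the two half-spaces of one interval are disjoint. Treating them as separate terms at most doubles $b$. We may therefore assume that
$$\zeta=\sum_i s_i\mathbf 1\{\langle v_i,G\rangle>\rho_i\},\qquad \rho_i\ge\rho_0.$$
By perturbing the $v_i$ and passing to the limit, we may also assume that $|r_{ij}|<1$ for $i\ne j$.

Let $B$ be a Brownian motion with $B_1=G$. For $t<1$ and a point $x$, put
$$\tau=1-t,\qquad a_i=\frac{\rho_i-\langle v_i,x\rangle}{\sqrt\tau},\qquad \mathcal L=\partial_t+\tfrac12\Delta.$$
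Let $M(t,x)$ and $V(t,x)$ be the mean and variance of $\zeta$ given $B_t=x$, and let $U=\nabla M$. Then
$$M=\sum_i s_i\bar\Phi(a_i),\qquad U=\tau^{-1/2}\sum_i s_i\varphi(a_i)v_i,$$
$$V=\tau|U|^2+\sum_{ij}s_is_j\,e_{r_{ij}}(a_i,a_j).\tag{3}$$
Both $M$ and $V+M^2$ are conditional expectations. Hence $\mathcal LM=0$ and $\mathcal LV=-|U|^2$.

For each ordered pair $(i,j)$ define
$$p_{ij}=P_{(r_{ij})_+}(a_i,a_j),\quad A_{ij}=-\partial_aP_{(r_{ij})_+}(a_i,a_j),\quad E_{ij}=\partial_ae_{r_{ij}}(a_i,a_j),$$
where $\partial_a$ acts on the first argument. For $i=j$, we take the limits as $r\uparrow1$ with $a=a'=a_i$. Thus $p_{ii}=\bar\Phi(a_i)$ and $A_{ii}=\varphi(a_i)/2$, while $E_{ii}$ is half the derivative of $e_1(a,a)$. With this convention, the formulas below also hold on the diagonal.

Lemma A.1 gives
$$|E_{ij}|\le Cr_{ij}^2\,p_{ij}^{-1/4}(A_{ij}+A_{ji}).\tag{4}$$

### 3.2 The Pair Potential

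Let $g(p)=3p-\frac43p^{3/2}$. On $(0,1]$ we have $0\le g(p)\le3p$, $1\le g'\le3$ and $g''(p)=-p^{-1/2}$. Define
$$J=\sum_{ij}s_is_jr_{ij}^2\,g(p_{ij}),\qquad D=\tau^{-1}\sum_{ij}s_is_jr_{ij}^2\,p_{ij}^{-1/2}A_{ij}^2,$$
and put $W=V+J$ and $Q=|U|^2+D$. The function $W$ is nonnegative, bounded, and smooth for $t<1$.

**LEMMA 3.2.** *There is a constant $K$ such that*
$$\mathcal LW\le-Q,\qquad |\nabla V|,\ |\nabla W|\le Kb\sqrt Q,\qquad W(0,0)\le K\sigma^2.$$

PROOF. *Drift.* Fix a pair, and write $p=p_{ij}$, $A=A_{ij}$, $A'=A_{ji}$ and $r=r_{ij}$. Then
$$\nabla p=\tau^{-1/2}(Av_i+A'v_j),\qquad |\nabla p|^2=\tau^{-1}(A^2+A'^2+2rAA').$$
If $r\ge0$, then $p$ is a conditional probability, so $\mathcal Lp=0$. Since $A,A'\ge0$, it follows that
$$\mathcal Lg(p)\le-\frac{p^{-1/2}}{2\tau}(A^2+A'^2).\tag{5}$$
If $r<0$, then $p=\bar\Phi(a_i)\bar\Phi(a_j)$, and $\mathcal Lp=r\varphi(a_i)\varphi(a_j)/\tau=rAA'/(\tau p)$. Hence
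$$\mathcal Lg(p)=-\frac{p^{-1/2}}{2\tau}(A^2+A'^2)+\frac{rAA'}{\tau}\Big(\frac{g'(p)}p-p^{-1/2}\Big).$$
The last term is nonpositive because $g'\ge1$, so (5) holds again. Summing over pairs gives $\mathcal LJ\le-D$, and therefore $\mathcal LW\le-Q$.

*Gradients.* Differentiating (3) gives
$$\nabla V=2\tau(\nabla^2M)U-2\tau^{-1/2}\sum_i s_iv_i\sum_j s_jE_{ij}.$$
The matrix $\tau\nabla^2M=\sum_i s_ia_i\varphi(a_i)v_iv_i^{\mathsf T}$ has norm at most $b$. By (4) and (2), the second term has squared length at most $Cb^2D$. Hence $|\nabla V|^2\le Cb^2Q$. Similarly,
$$\nabla J=2\tau^{-1/2}\sum_i s_iv_i\sum_j s_jr_{ij}^2\,g'(p_{ij})A_{ij},$$
and (2) gives $|\nabla J|^2\le36b^2D$.

*Initial value.* At $(0,0)$ we have $a_i=\rho_i$. By Lemma A.2,
$$\tfrac13J(0,0)\le\sum_{ij}s_is_j\,e_{r_{ij}}(\rho_i,\rho_j)+C\sum_{ij}s_is_jr_{ij}^2\,\rho_i\rho_j\varphi(\rho_i)\varphi(\rho_j).$$
The first sum is at most $\sigma^2$, by (3). The second is twice the degree-two contribution to $\sigma^2$. Finally, $V(0,0)=\sigma^2$. □

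PROOF OF THEOREM 3.1. Suppose that $\varepsilon=4Kb|\lambda|\le1$, and define
$$\Psi_\pm=\lambda M+\tfrac12\lambda^2V\pm\varepsilon\lambda^2W.$$
Then $\nabla\Psi_\pm=\lambda U+\lambda^2Y_\pm$, where $|Y_\pm|\le2Kb\sqrt Q$. The terms $\frac12\lambda^2\mathcal LV$ and $\frac12\lambda^2|U|^2$ cancel, so
$$\mathcal L\Psi_\pm+\tfrac12|\nabla\Psi_\pm|^2=\pm\varepsilon\lambda^2\mathcal LW+\lambda^3\langle U,Y_\pm\rangle+\tfrac12\lambda^4|Y_\pm|^2.$$
The last two terms have total absolute value at most
$$(2Kb|\lambda|+2K^2b^2\lambda^2)\lambda^2Q\le\varepsilon\lambda^2Q.$$
By Lemma 3.2 and Itô's formula, the bounded processes $e^{\Psi_+(t,B_t)}$ and $e^{\Psi_-(t,B_t)}$ are a supermartingale and a submartingale, respectively, on $[0,1)$.

As $t\uparrow1$, martingale convergence gives $M(t,B_t)\to\zeta$ and $V(t,B_t)\to0$. Since $W\ge0$, bounded convergence yields
$$\Psi_-(0,0)\le\log Ee^{\lambda\zeta}\le\Psi_+(0,0).$$
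It remains to use $W(0,0)\le K\sigma^2$. □

### 3.3 Applying the Bound to GROUP BY Queries

**COROLLARY 3.3.** *Under the assumptions of Theorem 3.1, with $\sigma>0$:*

(a) *For every $L>0$, each of the events $\pm(\zeta-E\zeta)>\sigma\sqrt{2L}+CbL$ has probability at most $e^{-L}$.*

(b) *The Kolmogorov distance between $(\zeta-E\zeta)/\sigma$ and $Z$ is at most $C(b/\sigma)^{1/3}$.*

(c) *Along any sequence of instances with fixed $\rho_0$, if $x\to\infty$ and $xb/\sigma\to0$, then $\log\Pr[\zeta-E\zeta\ge x\sigma]\sim-x^2/2$.*

PROOF. Let $\Lambda(\lambda)=\log Ee^{\lambda(\zeta-E\zeta)}$, and let $C_1$ be the constant of the theorem. For $0<\lambda<1/(2C_1b)$,
$$\Lambda(\pm\lambda)\le\frac{\lambda^2\sigma^2}{2(1-2C_1b\lambda)}.$$
The Chernoff bound for sub-gamma variables [Boucheron et al. 2013, Section 2.4] gives (a), with $C=2C_1$.

For (b), let $S=\int_0^1|U|^2dt$ along the Brownian path. Itô's formula gives $S-\sigma^2=\int_0^1\nabla V\cdot dB$. By Lemma 3.2,
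$$E(S-\sigma^2)^2\le K^2b^2\,E\!\int_0^1Q\,dt\le K^2b^2W(0,0)\le K^3b^2\sigma^2.$$
By the Dambis–Dubins–Schwarz theorem [Revuz and Yor 1999, Chapter V], $\zeta-E\zeta=\tilde B_S$, where $\tilde B$ is a Brownian motion for which $S$ is a stopping time. Consequently,
$$E(\tilde B_S-\tilde B_{\sigma^2})^2=E|S-\sigma^2|\le Cb\sigma.$$
By Chebyshev's inequality, the Kolmogorov distance is at most $\eta+Cb/(\sigma\eta^2)$ for every $\eta>0$. Take $\eta=(b/\sigma)^{1/3}$. This bound survives the limit taken in Section 3.1.

For (c), the theorem gives $x^{-2}\Lambda(ux/\sigma)\to u^2/2$ for every real $u$. The claim follows from the Gärtner–Ellis theorem [Dembo and Zeitouni 1998]. □

With unit scores, part (a) is a guarantee of the form used by Xu et al.: with probability at least $1-e^{-L}$, at least
$$n-E\zeta-\sigma\sqrt{2L}-CbL$$
intervals are correct. The eigenvalue $b$ does not depend on the widths, so one computation serves their entire binary search over widths. By part (c), the coefficient of $\sigma\sqrt{2L}$ cannot be improved in the range $1\ll L\ll\sigma^2/b^2$.

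## 4. WHEN MOMENT ANALYSIS IS CORRECT

We now use the intervals of Xu et al., namely $\mu_i\pm\rho\sqrt{\Sigma_{ii}}$ with a common $\rho$. We fix $\rho$ so that $\alpha=2\bar\Phi(\rho)<1/2$. In this section, constants depend only on $\rho$.

The function $\mathbf 1\{|x|>\rho\}$ is even. Its squared degree-two coefficient is $\kappa=2\rho^2\varphi(\rho)^2$. By Mehler's formula, any two failures have nonnegative covariance, and
$$\kappa\|T\|_F^2\le\sigma^2\le\alpha\|T\|_F^2.\tag{6}$$

**THEOREM 4.1.** *Consider any sequence of instances with these intervals, nonnegative scores, and $\sigma>0$. Then $(\zeta-E\zeta)/\sigma$ converges in distribution to $Z$ if and only if $b/\sigma\to0$. Equivalently, it does so if and only if $\|T\|/\|T\|_F\to0$.*

Sufficiency is Corollary 3.3(b). For necessity, we show that a large eigenvalue makes the *lower* tail too light to be normal. The leading eigenvectors account for a fixed share of the variance, but they mainly act to increase the number of failures.

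### 4.1 Shifted Intervals

Fix $\rho_0\in(0,\rho)$ with $\bar\Phi(\rho_0)>\alpha$. For $y\in[0,1/2]$ and real $\beta$, let
$$H=\{z:|\sqrt{1-y}\,z+\beta|\le\rho\}.$$
Let $\tilde H$ be the smallest interval containing both $H$ and $[-\rho_0,\rho_0]$. Let $f_{y,\beta}$ and $\tilde f_{y,\beta}$ be the indicators of the complements of $H$ and $\tilde H$. Then $\tilde f_{y,\beta}\le f_{y,\beta}$, with equality when $\beta=0$.

**LEMMA 4.2.** *Let $u=\min(|\beta|,1)$. Then*
$$E\tilde f_{y,\beta}(Z)\ge\alpha-Cy+cu^2.$$
*If $d$ is either $f_{y,\beta}-f_{y,0}$ or $\tilde f_{y,\beta}-f_{y,0}$, then $Ed(Z)^2\le Cu$ and $|EZd(Z)|\le Cu$.*

PROOF. The bounds on $d$ hold because each endpoint moves by at most $\sqrt2|\beta|$, and $\varphi(z)$ and $z\varphi(z)$ are bounded and integrable.

For the mean, assume by symmetry that $\beta\ge0$. If the right endpoint of $H$ is at most $\rho_0$, the mean is at least $\bar\Phi(\rho_0)\ge\alpha+c$. Otherwise $\tilde H=H$ and $\beta<\rho$. Put $\rho'=\rho/\sqrt{1-y}$ and $\beta'=\beta/\sqrt{1-y}$. The mean is then $\bar\Phi(\rho'-\beta')+\bar\Phi(\rho'+\beta')$. At $\beta'=0$ this is at least $\alpha-Cy$. Its derivative on $0\le\beta'\le\rho'$ is
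$$2\varphi(\rho')e^{-\beta'^2/2}\sinh(\rho'\beta')\ge c\beta'.\qquad\square$$

### 4.2 Necessity of the Eigenvalue Condition

PROOF OF THEOREM 4.1. Rescale the scores so that $\sigma=1$. Then $\|T\|_F^2\le C$, by (6). Suppose that $\zeta-E\zeta$ converges in distribution to $Z$, but that $b\ge b_0>0$ along a subsequence. Put $\gamma^2=1-\kappa b_0^2/2$, which lies in $[1/2,1)$. Let $\eta\in(0,1)$ be small. It will be chosen in terms of $\rho$ and $b_0$ only.

*Step 1: a spectral cutoff.* Let $\theta(\delta)$ be the sum of the eigenvalues of $T$ that exceed $\delta$. Exchanging the order of summation shows that
$$\sum_{k\in\mathbb Z}2^{-k}\theta(2^{-k})\le2\|T\|_F^2\le C.$$
Fix a list of more than $C/\eta^3$ powers of two below $b_0$. In each instance, some $\delta$ on the list satisfies
$$\delta\,\theta(\delta)\le\eta^3.\tag{7}$$
Pass to a subsequence on which the same $\delta$ works, and write $\theta=\theta(\delta)$.

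Let $\Pi$ project onto the eigenvectors with eigenvalues above $\delta$. Define
$$\beta_i=\langle v_i,\Pi G\rangle,\qquad y_i=|\Pi v_i|^2,\qquad I=\{i:y_i\le1/2\}.$$
Since $\sum_i s_iy_i=\theta$, the total score outside $I$ is at most $2\theta$.

For $i\in I$, write $X_i=\sqrt{1-y_i}\,Z_i+\beta_i$. The $Z_i$ are standard normal and jointly independent of $\Pi G$. Their unit vectors are $v_i'=(v_i-\Pi v_i)/\sqrt{1-y_i}$. The matrix $T'=\sum_Is_iv_i'v_i'^{\mathsf T}$ satisfies
$$0\preceq T'\preceq2(\mathrm{Id}-\Pi)T(\mathrm{Id}-\Pi).$$
Hence $\|T'\|\le2\delta$ and $\|T'\|_F^2\le C$. In particular, the numbers $w_i=\langle v_i',T'v_i'\rangle$ satisfy $w_i\le2\delta$ and $\sum_Is_iw_i\le C$.

*Step 2: comparing conditional variances.* Define
$$\zeta_I=\sum_Is_if_{y_i,\beta_i}(Z_i),\qquad\tilde\zeta=\sum_Is_i\tilde f_{y_i,\beta_i}(Z_i),\qquad\zeta_0=\sum_Is_if_{y_i,0}(Z_i).$$
Here $\zeta_I$ is the part of $\zeta$ indexed by $I$, so $\tilde\zeta\le\zeta_I\le\zeta$. Let $u_i=\min(|\beta_i|,1)$ and $\omega=\sum_Is_iu_i^2$. Then $E\omega\le\theta$.

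For any square-integrable functions $d_i$,
$$\operatorname{Var}\sum_Is_id_i(Z_i)\le2\delta\sum_Is_i(EZd_i(Z))^2+\sum_Is_iw_i\,Ed_i(Z)^2.$$
Indeed, (1) bounds the degree-one part by the first sum. The higher degrees contribute at most $\sum_{ij}s_is_j\langle v_i',v_j'\rangle^2\|d_i\|_2\|d_j\|_2$, which is at most the second sum.

Apply this conditionally on $\Pi G$, using Lemma 4.2 and $u_i\le\eta+u_i^2/\eta$. The result is
$$\operatorname{Var}(\zeta_I-\zeta_0\mid\Pi G),\ \operatorname{Var}(\tilde\zeta-\zeta_0\mid\Pi G)\le C(\eta+\delta\omega/\eta).\tag{8}$$

*Step 3: a fixed share of the variance has been removed.* Let $v$ be a unit eigenvector of $T$ for the eigenvalue $b$. It lies in the range of $\Pi$. Split $b=\sum_i s_i\langle v_i,v\rangle^2$ into the sums $b_1$ over $I$ and $b_2$ over its complement.

The variable $(\langle v,G\rangle^2-1)/\sqrt2$ has variance one and is determined by $\Pi G$. Its covariances with $\zeta_I$ and $\zeta-\zeta_I$ are $\sqrt\kappa\,b_1$ and $\sqrt\kappa\,b_2$. Therefore
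$$\operatorname{Var}E[\zeta_I\mid\Pi G]\ge\kappa b_1^2,\qquad\operatorname{Var}(\zeta-\zeta_I)\ge\kappa b_2^2.$$
Since $\operatorname{Cov}(\zeta_I,\zeta-\zeta_I)\ge0$, we obtain
$$E\operatorname{Var}(\zeta_I\mid\Pi G)\le1-\kappa(b_1^2+b_2^2)\le\gamma^2.$$
Now $\zeta_0$ is independent of $\Pi G$. The triangle inequality, (7) and the expectation of (8) give $\sqrt{\operatorname{Var}\zeta_0}\le\gamma+C\sqrt\eta$.

Apply (8) once more, together with $(x+y)^2\le(1+\sqrt\eta)x^2+(1+1/\sqrt\eta)y^2$. This yields
$$\operatorname{Var}(\tilde\zeta\mid\Pi G)\le\gamma^2+C\sqrt\eta+C\delta\omega\,\eta^{-3/2}.\tag{9}$$

*Step 4: the lower tail.* Lemma 4.2 and the bound on the score outside $I$ give
$$E[\tilde\zeta\mid\Pi G]\ge E\zeta-C\theta+c\omega.$$
Given $\Pi G$, the variable $\tilde\zeta$ satisfies the assumptions of Theorem 3.1, with largest eigenvalue at most $2\delta$. For small $\eta$ we may apply the theorem at $-\lambda$, where $\lambda=\eta^2/\delta$. Using $\zeta\ge\tilde\zeta$ and (9), we obtain
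$$\log E[e^{-\lambda(\zeta-E\zeta)}\mid\Pi G]\le C\lambda\theta-c\lambda\omega+\frac{\lambda^2}2(1+C\eta^2)\big(\gamma^2+C\sqrt\eta+C\delta\omega\eta^{-3/2}\big).$$
The terms containing $\omega$ total at most $\lambda\omega(C\sqrt\eta-c)$, which is nonpositive for small $\eta$. By (7), $\lambda\theta\le\eta\lambda^2$. Hence, for a sufficiently small $\eta$,
$$Ee^{-\lambda(\zeta-E\zeta)}\le\exp\Big(\frac{1+\gamma^2}2\cdot\frac{\lambda^2}2\Big).$$
The number $\lambda$ is fixed along the subsequence. By Fatou's lemma, convergence to $Z$ forces the lower limit of the left side to be at least $e^{\lambda^2/2}$. This contradicts $\gamma<1$. □

**COROLLARY 4.3.** *Use the intervals of this section and unit scores, and suppose that $n^{-2}\sum_{ij}r_{ij}^2\to0$. The Kolmogorov distance between $\zeta$ and the Beta distribution on $[0,n]$ with the same mean and variance tends to zero if and only if $b^2/\sum_{ij}r_{ij}^2\to0$.*

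PROOF. The Beta parameters are $\alpha\nu$ and $(1-\alpha)\nu$, where $\nu=\alpha(1-\alpha)n^2/\sigma^2-1$. By (6), $\nu\to\infty$. The standardized Beta distribution therefore converges to that of $Z$, and Theorem 4.1 applies. □

## 5. EXAMPLES

### 5.1 Shared Products

Take unit scores, the intervals of Section 4, and $r_{ij}=r=n^{-1/4}$ for $i\ne j$. This is the pattern of the introduction when costs are equal, products are sampled independently, and a fraction $r$ of each region's products is shared. Here $b\sim n^{3/4}$, and all other eigenvalues are below one.

The degree-two part of $\zeta$ is $\rho\varphi(\rho)\sum_i(X_i^2-1)$. Diagonalizing shows that it equals $\rho\varphi(\rho)\,b(Z^2-1)$ plus a term of variance $O(n)$. The higher degrees have variance at most $\sum_{ij}r_{ij}^4\le2n$. Consequently,
$$\sigma\sim\sqrt2\,\rho\varphi(\rho)\,b,\qquad\frac{\zeta-E\zeta}\sigma\Rightarrow\frac{Z^2-1}{\sqrt2}.$$
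The Beta fit is asymptotically normal, so it places its 99.9% bound about $3.09\sigma$ above the mean. That bound is exceeded with limiting probability $\Pr[Z^2>5.37]\approx0.02$.

The upper $e^{-L}$ quantile of the limit grows linearly in $L$. Hence the term $bL$ in Corollary 3.3(a) cannot be replaced by $b\cdot o(L)$.

### 5.2 Signed Scores and Vanishing Margins

Let $Z_0,\dots,Z_m$ be independent standard normals, let $\epsilon=m^{-1/2}$, and set
$$X_k^\pm=\sqrt{1-\epsilon^2}\,Z_k\pm\epsilon Z_0,\qquad k=1,\dots,m.$$
The correlation matrix has largest eigenvalue $2$. Give $X_k^\pm$ the interval $[-\rho,\rho]$ and the score $\pm1$.

Given $Z_0$, the pairs contribute independent symmetric variables with values in $\{0,\pm1\}$. Each is nonzero with probability asymptotic to $4\varphi(\rho)\epsilon|Z_0|$ and bounded by $C\epsilon|Z_0|$. Hence $\sigma\to\infty$, and the conditional central limit theorem gives
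$$\zeta/\sigma\Rightarrow Z\sqrt{|Z_0|/E|Z_0|},$$
with $Z$ independent of $Z_0$. This limit is not sub-Gaussian. Thus Theorem 3.1 and Corollary 3.3(a) and (b) fail for signed scores, when $b$ is computed from the $|s_i|$.

The same variables show that $\rho_0>0$ is needed. Take $m$ even and unit scores. For half of the pairs, count the events $X_k^+>0$ and $X_k^-<0$. For the other half, count the opposite events. Given $Z_0$, the variable $\zeta-m$ is the difference of two independent, identically distributed binomials, and its variance is asymptotic to $2\varphi(0)\sqrt m\,|Z_0|$. The standardized limit is the same as before.

## 6. FUTURE WORK

We have not computed a numerical value for the constant in Theorem 3.1. A good one is needed before Corollary 3.3(a) can be used in a query processor. We also do not know whether the rate in Corollary 3.3(b) can be improved to $b/\sigma$, which is the classical rate for independent groups. Finally, errors from the normal model and from estimating the covariances lie outside the SI problem, and our bounds do not include them.

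## 7. RELATED WORK

The SI problem and its moment-based solution are due to Xu et al. [2008]. In multiple testing, the variance of the number of rejections under Gaussian dependence was studied by Owen [2005], Efron [2010], and Schwartzman and Lin [2011].

The closest exponential bound that we know follows from the Gaussian Brascamp–Lieb inequality of Chen et al. [2015]. If the correlation matrix has norm $b$, their inequality gives
$$E\prod_if_i(X_i)\le\prod_i\big(Ef_i(X_i)^b\big)^{1/b}$$
for nonnegative $f_i$. For unit scores and a common level, this yields Bernstein's inequality with $bn\alpha(1-\alpha)$ in place of $\sigma^2$. The loss can be polynomial. With a common correlation $n^{-1/2}$ and fixed $\rho$, this proxy has order $n^{3/2}$, whereas $\sigma^2$ has order $n$.

Nourdin and Nualart [2020] use Meyer's inequalities to bound fixed moments of nonsmooth sums over stationary Gaussian sequences. Their constants depend on the function and on the moment. Zou and Vershynin [2026] give sub-Gaussian bounds for bounded coordinatewise maps of Gaussian vectors with nonsingular covariance. Neither result gives an exponential bound with the exact variance. For Gaussian quadratic forms, such a bound is due to Laurent and Massart [2000].

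Sufficient conditions for asymptotic normality go back to Breuer and Major [1983] in the stationary case. Bardet and Surgailis [2013] treat arrays whose correlations are dominated by a fixed function of $|i-j|$. Delattre and Roquain [2016] allow unstructured correlations, under a condition that makes the off-diagonal terms of degree two and higher negligible. Chatterjee [2009] obtains operator-norm criteria for smooth functions. For Gaussian quadratic forms, the criterion $\|T\|/\|T\|_F\to0$ is classical, and it is a case of the fourth moment theorem of Nualart and Peccati [2005]. Theorem 4.1 establishes it in both directions for a discontinuous statistic with infinitely many Hermite components.

Proving Gaussian inequalities along a Brownian path is an established technique [Borell 2000], as is the use of an auxiliary function to build a supermartingale [Burkholder 1984]. The ingredients added here are the pair potential $J$, the estimate (4), and the lower-tail argument of Section 4.

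## 8. CONCLUSION

For nonnegative scores and intervals with a fixed positive margin, the two moments computed by Xu et al., together with one eigenvalue, control the tails of the penalty as they would for independent groups. For symmetric intervals at a fixed common level above 50%, the same eigenvalue decides exactly when the penalty is asymptotically normal. A system that reports a two-moment approximation should therefore also compute $b/\sigma$.

## APPENDIX

### A. Bivariate Estimates

Let $\varphi_u(a,a')$ be the standard bivariate normal density with correlation $u$. We use the identities $\partial_uP_u=\varphi_u$ and $\partial_u\varphi_u=\partial_a\partial_{a'}\varphi_u$ [Plackett 1954]. In particular, $P_u$ increases with $u$.

**LEMMA A.1.** *Let $|r|<1$ and $a,a'\in\mathbb R$. Put $p=P_{r_+}(a,a')$, $A=-\partial_ap$ and $A'=-\partial_{a'}p$. Then, with an absolute constant $C$,*
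$$|\partial_ae_r(a,a')|\le Cr^2p^{-1/4}(A+A').$$

PROOF. Let $Z,Z'$ have correlation $r_+$. Gaussian integration by parts gives
$$A+r_+A'=E[Z\,\mathbf 1\{Z>a,\ Z'>a'\}]\ge p\,\frac{\varphi(a)}{\bar\Phi(a)}.$$
The inequality holds because $z$ and $\Pr[Z'>a'\mid Z=z]$ are both nondecreasing in $z$, so they are positively correlated given $Z>a$. By symmetry, $A+A'\ge p\,\varphi(m)/\bar\Phi(m)$, where $m=\max(a,a')$.

If $m\ge0$, then $\varphi(m)/\bar\Phi(m)\ge c$. If $m<0$, then $p\ge1/4$. Therefore
$$p^{-1/4}(A+A')\ge cF,\qquad\text{where }F=\begin{cases}p^{3/4},&m\ge0,\\ \varphi(m),&m<0.\end{cases}\tag{10}$$

*The case $|r|\le1/2$.* Taylor's formula gives
$$e_r=\int_0^r(r-u)\,\partial_a\partial_{a'}\varphi_u\,du.$$
Let $q_u=(a^2-2uaa'+a'^2)/(1-u^2)$. Then $q_u\ge\frac23(a^2+a'^2)$ for $|u|\le1/2$. Taking suprema over $u$ between $0$ and $r$,
$$|\partial_ae_r|\le Cr^2\sup_u(1+q_u)^{3/2}e^{-q_u/2}\le Cr^2\sup_ue^{-0.45q_u}.$$
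If $m<0$, then $q_u\ge\frac43m^2$, so $e^{-0.45q_u}\le C\varphi(m)$.

If $m\ge0$, integrate $\varphi_u$ over $[a,a+1]\times[a',a'+1]$. On this square the quadratic form is at most $1.2q_u+C$. Hence $p\ge P_u\ge ce^{-0.6q_u}$, and so $e^{-0.45q_u}\le Cp^{3/4}$. In both cases $|\partial_ae_r|\le Cr^2F$.

*The case $|r|>1/2$.* With $z=(a'-ra)/\sqrt{1-r^2}$,
$$\partial_ae_r=-\varphi(a)\bar\Phi(z)+\varphi(a)\bar\Phi(a')+ra\varphi(a)\varphi(a').$$
If $m<0$, each term is at most $C\varphi(m)$ in absolute value.

Suppose that $m\ge0$. For all real $x$, both $(1+|x|)\varphi(x)$ and $e^{-x_+^2/2}$ are at most $C\bar\Phi(x)^{3/4}$. Also $p\ge\bar\Phi(a)\bar\Phi(a')$. Thus the last two terms are at most $Cp^{3/4}$ in absolute value.

If $r>0$, the first term is $-A$, which satisfies the required bound directly. If $r<0$, then $a'\le|r|a_-+\sqrt{1-r^2}\,z_+$, so $(a'_+)^2\le a_-^2+z_+^2$. It follows that
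$$\varphi(a)\bar\Phi(z)\le e^{-(a^2+z_+^2)/2}\le e^{-(a_+^2+(a'_+)^2)/2}\le Cp^{3/4}.$$
Together with (10), these bounds prove the lemma. □

**LEMMA A.2.** *Let $\rho,\rho'\ge\rho_0>0$ and $|r|\le1$. Then, with $C$ depending only on $\rho_0$,*
$$r^2P_{r_+}(\rho,\rho')\le e_r(\rho,\rho')+Cr^2\rho\rho'\varphi(\rho)\varphi(\rho').$$

PROOF. Put $f=\varphi(\rho)\varphi(\rho')$ and $\Gamma=P_r-P_0=\int_0^r\varphi_u\,du$, so that $e_r=\Gamma-rf$. We have
$$\frac{\varphi_u}f=\frac1{\sqrt{1-u^2}}\exp\Big(\frac{2u\rho\rho'-u^2(\rho^2+\rho'^2)}{2(1-u^2)}\Big).$$
For $u<0$, this ratio is at most $(1-u^2)^{-1/2}$. Hence, for $r<0$,
$$\Gamma\ge-f\arcsin|r|\ge rf-r^2f.$$
For $0\le u\le1/2$, the ratio is at least $e^{-u^2(\rho+\rho')^2}\ge1-u(\rho+\rho')$. For $u>1/2$, it is at least $1-2u$. Thus, for either sign of $r$,
$$e_r\ge-r^2(1+\rho+\rho')f.\tag{11}$$

Next, $P_0\le f/(\rho\rho')$, and each of $1$, $\rho$, $\rho'$ and $1/(\rho\rho')$ is at most $C\rho\rho'$. If $r<0$, then $P_{r_+}=P_0$, and the claim follows from (11).

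If $r\ge0$, then $P_{r_+}=P_0+\Gamma$. By (11),
$$r^2\Gamma=e_r+r^3f-(1-r^2)e_r\le e_r+r^2(2+\rho+\rho')f.$$
Adding $r^2P_0$ completes the proof. □
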